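\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,textcomp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LCS}{\mathrm{LCS}}
\renewcommand{\epsilon}{\varepsilon}

\title{Insertion-Deletion Codes with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maringer, Polyanskii, Vorobyev and Welter found the maximal asymptotic rate of binary codes for the adversarial insertion-deletion channel when the encoder learns the fate of each symbol before sending the next one. We study this channel over an alphabet of any fixed size $q$ when the feedback arrives with a delay $d$, where $d\to\infty$ and $d=o(n)$ for blocklength $n$. Decoding must be unique and error-free under $\tau n$ errors.

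For deletions and $\tau\le 1-1/q$, the maximal rate is exactly $1-h_q(\tau)$. For binary insertions, the delay costs nothing. When both kinds of errors occur, the rate is positive if and only if $\tau<1-1/q$, a threshold that cannot be reached without feedback. This rate equals the list-decoding capacity for $\tau$ below a critical value $\tau_q>0$, which tends to $1$ as $q$ grows. It equals the list-decoding capacity for all $\tau$ if the decoder also knows how many symbols it had received at a bounded number of fixed moments.

Our codes are non-explicit and use a bounded number of feedback rounds. For deletions alone, and for binary insertions alone, they use $O(\log n)$ bits of feedback. For binary codes with $\tau$ close to $1/2$ and feedback at fixed moments, this order is necessary.
\end{abstract}

\section{Introduction}
An insertion or a deletion shifts everything that follows it, which makes these errors harder to correct than substitutions. Codes for them go back to Levenshtein~\cite{lev}. The best rate of such a code against an adversary who makes $\tau n$ errors is unknown, but the range of $\tau$ that admits a positive rate is better understood. Over an alphabet of size $q$, an adversary with $(1-1/q)n$ deletions can keep only the most frequent letter, so a positive rate requires $\tau<1-1/q$. Guruswami, He and Li~\cite{ghl} proved that the true threshold is strictly smaller for every $q$. For $q=2$, the codes of Bukh, Guruswami and H{\aa}stad~\cite{bgh} reach every $\tau<\sqrt2-1$, and a recent preprint~\cite{threshold} shows that this is optimal.

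List decoding goes further. Guruswami, Haeupler and Shahrasbi~\cite{ghs} obtained list-decodable codes of positive rate for every $\tau<1-1/q$. Con, Doron and Ribeiro~\cite{cdr} determined the list-decoding capacity for binary insertions.

Noiseless feedback also helps, and it keeps the decoding unique. For binary substitutions the maximal rate with feedback is due to Berlekamp~\cite{ber} and Zigangirov~\cite{zig}. Maringer, Polyanskii, Vorobyev and Welter~\cite{mpvw} introduced the corresponding problem for insertions and deletions. They proved that in the binary case the maximal rate is
\begin{equation}\label{eq:source}
R^{1}_{id}(\tau)=\begin{cases}
(1+\tau)\left(1-h_2\left(\frac{\tau}{1+\tau}\right)\right), & 0\le\tau\le\sqrt5-2,\\
(1-2\tau)\log_2\frac{1+\sqrt5}{2}, & \sqrt5-2<\tau\le\frac12,\\
0, & \tau>\frac12 .
\end{cases}
\end{equation}
Their scheme needs immediate feedback after every symbol. A deleted symbol is then simply sent again, and the receiver never notices a shift. This is no longer possible once later symbols are already on their way.

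For substitutions, much is known about weaker forms of feedback~\cite{hkv,rjlp}. In particular, Gupta, Guruswami and Zhang~\cite{ggz} attain Berlekamp's threshold $1/3$ at a positive rate with $O(\log n)$ feedback bits in $O(1)$ rounds. We are not aware of analogous results for insertions and deletions. This paper asks how much of the benefit of feedback survives for these errors when the feedback is late and rare.

\subsection{Notation}
The alphabet is $\Sigma=\{0,\ldots,q-1\}$ with $q\ge2$ fixed. All logarithms are to base $q$, and $h_q(x):=x\log(q-1)-x\log x-(1-x)\log(1-x)$. We put
$$
\theta:=\frac{q-1}{q},\qquad \theta':=\frac{q-1}{q+1},\qquad \beta_b:=\frac{\log(5qb)}{b}.
$$
The prefix of length $i$ of a string $\x$ is $\x_{[i]}$, and $(\x||\y)$ is a concatenation. A \textit{factor} of a string is a block of consecutive symbols. The length of a longest common subsequence is $\LCS(\x,\y)$.

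The index $\star\in\{del,ins,id\}$ says whether deletions, insertions or both are permitted. Let $\Delta(\x,\y)=\Delta_\star(\x,\y)$ be the least number of permitted operations that turn $\x$ into $\y$, or $\infty$ if this cannot be done. In particular, $\Delta_{id}(\x,\y)=|\x|+|\y|-2\LCS(\x,\y)$ is a metric. In all three cases
\begin{equation}\label{eq:split}
\Delta((\x_1||\x_2),\y)=\min_{\y=(\y_1||\y_2)}\big(\Delta(\x_1,\y_1)+\Delta(\x_2,\y_2)\big).
\end{equation}

A string is \textit{$\xi$-balanced} if each of its factors $\z$ contains each letter at most $|\z|/q+\xi$ times. If $\bu$ is $\xi$-balanced and $\bu'$ has at most $k$ runs, then
\begin{equation}\label{eq:lcs}
\LCS(\bu,\bu')\le |\bu|/q+k\xi ,
\end{equation}
because the runs of $\bu'$ are matched into disjoint factors of $\bu$. The \textit{wave} $\w(f)$ is the infinite repetition of the \textit{period} $0^f1^f\cdots(q-1)^f$. It is $f$-balanced.

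\subsection{Problem statement}
The channel is that of~\cite{mpvw}. To convey a message $m\in\{1,\ldots,M\}$, the encoder sends symbols $c_1,\ldots,c_n\in\Sigma$. An adversary who knows $m$ and the code replaces each $c_i$ by a string $\y_i$, subject to
$$
\sum_{i=1}^n\Delta_\star(c_i,\y_i)\le\tau n,\qquad 0<\tau\le1 .
$$
The decoder sees only $\y=(\y_1||\ldots||\y_n)$ and must always output $m$. Note that $|\y|\le 2n$.

The feedback has \textit{delay} $d$ if $c_i$ is a function of $m$ and $(\y_1,\ldots,\y_{i-d})$. The model of~\cite{mpvw} is $d=1$. With $M_\star^d(n,\tau)$ denoting the largest possible $M$, we set
$$
R^d_\star(\tau):=\limsup_{n\to\infty}\frac{\log M^d_\star(n,\tau)}{n}.
$$
The delay may depend on $n$. We call it \textit{long} if $d\to\infty$ and $d=o(n)$.

Our codes need less than this model provides. A family of codes has \textit{boundedly many rounds} if the transmission is divided into $O(1)$ rounds of equal length (the last may be shorter), and round $j$ depends only on $m$ and the outputs of rounds $1,\ldots,j-2$. Such a family works for every delay $d=o(n)$.

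A decoder is \textit{clocked} if it is also told the length of the received string at $O(1)$ moments fixed in advance. A receiver that sends its feedback on a fixed schedule has this information. We write $\bar R^d_{id}(\tau)$ for the supremum of the rates attainable with clocked decoders. Decoders are not clocked unless we say so.

Finally, the \textit{list-decoding capacity} $C(\tau)$ is the supremum of the rates of codes without feedback in which every string is within $\Delta_{id}$-distance $\tau n$ of at most polynomially many codewords. We will see that $C$ is convex. Let $\tau_q$ be the supremum of those $\tau<\theta'$ for which $C(x)/(\theta'-x)$ is non-increasing on $(0,\tau]$. This is the point at which the tangent from $(\theta',0)$ touches the graph of $C$.

\subsection{Our contribution}
For errors of a single kind we obtain closed formulas.

\begin{theorem}\label{th:pure}
Let $d$ be a long delay.
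\begin{enumerate}
\item[(a)] For every $q\ge2$ and $0<\tau\le1-1/q$, we have $R^d_{del}(\tau)=1-h_q(\tau)$.
\item[(b)] For $q=2$ and $0<\tau\le 1$, the rate $R^d_{ins}(\tau)$ equals the right-hand side of~\eqref{eq:source}. This also holds for every constant delay.
\end{enumerate}
\end{theorem}

When both kinds occur, delayed feedback gives unique decoding the same threshold as list decoding. Under the conditions below, it also gives the same rate.

\begin{theorem}\label{th:mixed}
Let $q\ge2$ and let $d$ be a long delay.
\begin{enumerate}
\item[(a)] $R^d_{id}(\tau)>0$ if and only if $\tau<1-1/q$.
\item[(b)] With a clocked decoder, $\bar R^d_{id}(\tau)=C(\tau)$ for all $0<\tau\le1$.
\item[(c)] Without a clock, $R^d_{id}(\tau)=C(\tau)$ for $0<\tau<\tau_q$. Here $\tau_q>0$ for every $q$, $\tau_2\ge0.07$, and $\tau_q\to1$ as $q\to\infty$.
\end{enumerate}
\end{theorem}

For a constant delay $d$, the rates in Theorems~\ref{th:pure}(a), \ref{th:mixed}(b) and~\ref{th:mixed}(c) are at least the stated values and exceed them by at most $2\beta_d=O(\log d/d)$. We have no closed formula for $C(\tau)$, but~\eqref{eq:approx} below approximates it to any accuracy. The next theorem concerns the amount of feedback. Its implied constants depend on $q$, $\tau$ and the rate.

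\begin{theorem}\label{th:bits}
\leavevmode
\begin{enumerate}
\item[(a)] Codes with boundedly many rounds attain every rate below those in Theorems~\ref{th:pure}, \ref{th:mixed}(b) and~\ref{th:mixed}(c), and a positive rate in Theorem~\ref{th:mixed}(a). For Theorem~\ref{th:pure} it suffices to feed back, after each round, $O(\log n)$ bits computed from the string received so far.
\item[(b)] There are constants $A,\delta_0>0$ such that the following holds for $q=2$ and $\tau>1/2-\delta_0$. Suppose that the feedback consists of at most $\log n-(A+1)\log\log n$ bits, computed from the received string at fixed moments. Then codes correcting $\tau n$ deletions, or $\tau n$ insertions, have vanishing rate.
\end{enumerate}
\end{theorem}

Thus the threshold $1/2$ of~\eqref{eq:source} survives a long delay, and against insertions the whole curve survives. Against mixed errors the curve does not survive, since $1-h_2(\tau)$ lies strictly below it for $0<\tau<1/2$. Theorem~\ref{th:mixed} also contrasts with binary substitutions, where even immediate feedback stops at $1/3$ while list decoding reaches $1/2$.

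Several ingredients come from earlier work. Reducing the message to a short list and then resolving the list is a classical use of feedback, see Ahlswede~\cite{ahl}, and we describe lists by $O(\log n)$ bits as in~\cite{ggz}. Waves with very different periods were introduced by Bukh and Ma~\cite{bm}, and the constant $\theta'$ comes from the span bound in~\cite{bgh}. Markov codewords for insertions appear in~\cite{cdr}. Lemma~\ref{lem:slow} adapts the variance argument of~\cite{ghs}. The new difficulty is that two messages which explain the same received string may be at very different stages of their transmissions. We overcome it by the rules that decide when a message changes its waves and which of two messages gets the longer runs.

\subsection{Outline}
Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:lower} gives the codes of optimal rate. Section~\ref{sec:threshold} gives a second construction, which reaches the threshold $1-1/q$ without a clock. Section~\ref{sec:conclusion} lists what remains open.

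\section{Upper bounds on $R^d_\star(\tau)$}\label{sec:upper}
With delay $d$, the adversary knows the next $d$ symbols in advance. It can therefore act as a lossy compressor on blocks of that length.

\subsection{Rate-distortion function of a block}
Fix $\star$ and an integer $b\ge1$. For a distribution $P$ on $\Sigma^b$ and $D>0$, let $\mathsf R(P,D)$ be the minimum of $I(X;Y)$ over random strings with $X\sim P$, $|Y|\le qb$ and $\E\Delta(X,Y)\le D$. Put
$$
C_b(\tau):=\frac1b\sup_P\mathsf R(P,\tau b).
$$
This function is convex, hence continuous for $\tau>0$. The standard dual form of the rate-distortion function~\cite[Section~9.4]{gal} is
\begin{equation}\label{eq:dual}
\mathsf R(P,D)=\sup_{s>0}\big(\Phi(P,s)-sD\big),\qquad
\Phi(P,s):=\min_Q\Big(-\sum_{\x}P(\x)\log g_Q(\x)\Big).
\end{equation}
Here $Q$ ranges over distributions on strings of length at most $qb$, and $g_Q(\x):=\sum_{\y}Q(\y)q^{-s\Delta(\x,\y)}$. If $Q$ is a minimizer and $g=g_Q$, then
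\begin{equation}\label{eq:kkt}
\sum_{\x:\,P(\x)>0}P(\x)\frac{q^{-s\Delta(\x,\y)}}{g(\x)}\le1\qquad\text{for every string }\y .
\end{equation}
For $|\y|\le qb$, this says that moving $Q$ towards the point mass at $\y$ does not decrease the objective. A longer $\y$ may be replaced by $(01\cdots(q-1))^b$, since this increases none of the values $\Delta(\x,\y)$.

\begin{lemma}\label{lem:converse}
Let $b$ be fixed and $d\ge b$. Codes with delay $d$ for $\tau n$ errors have asymptotic rate at most $C_b(\tau)+\beta_b$. This remains true if the decoder is clocked or may output a list of polynomial size.
\end{lemma}
\begin{proof}
A clock has only polynomially many possible readings, so it suffices to treat list decoders. Let $0<\tau'<\tau$ and let the message $m$ be uniformly random. Split the transmission into $k=\lfloor n/b\rfloor$ blocks $X_1,\ldots,X_k$ of length $b$ and a remainder, which is left untouched. Since $d\ge b$, the block $X_j$ is determined before its first symbol is sent.

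The adversary turns $X_j$ into a string $Y_j$ using $E_j:=\Delta(X_j,Y_j)$ errors, which is possible by~\eqref{eq:split}. Write $Z_j=(Y_j,E_j)$ and $Z^j=(Z_1,\ldots,Z_j)$. To choose $Y_j$, let $P$ be the conditional law of $X_j$ given $Z^{j-1}$, and pass $X_j$ through a test channel attaining $\mathsf R(P,\tau'b)$. Since $0\le E_j\le(q+1)b$,
$$
I(m;Z_j\mid Z^{j-1})\le I(X_j;Y_j\mid Z^{j-1})+H(E_j)\le b\,(C_b(\tau')+\beta_b).
$$
Also $\E[E_j\mid Z^{j-1}]\le\tau'b$. By Azuma's inequality the total number of errors is at most $\tau n$ with probability $1-o(1)$, and in that case the list contains $m$. Fano's inequality gives
$$
(1-o(1))\log M\le n(C_b(\tau')+\beta_b)+O(\log n).
$$
Now let $\tau'\to\tau$.
\end{proof}

\subsection{Deletions and insertions separately}
For $0<\lambda<1$, put $\rho:=(1+(q-1)\lambda)/q$. Let $V=(V_1,V_2,\ldots)$ be the Markov chain on $\Sigma$ that starts uniformly, copies the previous letter with probability $\lambda$, and otherwise draws a fresh uniform letter.

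\begin{lemma}\label{lem:markov}
For a string $\z$, let $k(\z)$ be the length of the longest prefix of $V$ that is a subsequence of $\z$. Then $\E\lambda^{|\z|-k(\z)}=\rho^{|\z|}$.
\end{lemma}
\begin{proof}
We show by induction on $|\z|$ that each event $V_{k(\z)+1}=a$ contributes $\rho^{|\z|}/q$ to the expectation. This is clear for the empty string. Append a letter $c$ to $\z$. If the pending letter $V_{k(\z)+1}$ is not $c$, it stays pending and the weight is multiplied by $\lambda$. If it is $c$, the weight is unchanged and the chain makes one step. So the contribution of $a$ is multiplied by
$$
\lambda\,\mathbf 1\{a\ne c\}+\Pr[V_2=a\mid V_1=c]=\lambda+\frac{1-\lambda}{q}=\rho .\qedhere
$$
\end{proof}

Let $\star=del$, $s>0$ and $\lambda=q^{-s}$. Let $Q$ be the law of $V_{[k]}$, where $k$ is uniform on $\{0,\ldots,b\}$. Lemma~\ref{lem:markov} gives $g_Q(\x)\ge\rho^b/(b+1)$ for every $\x\in\Sigma^b$. The weighted AM-GM inequality gives $1+(q-1)\lambda\ge q^{h_q(\tau)}\lambda^\tau$, that is,
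\begin{equation}\label{eq:amgm}
\tau\log\lambda-\log\rho\le1-h_q(\tau),
\end{equation}
with equality at $\lambda=\tau/((q-1)(1-\tau))$. By~\eqref{eq:dual}, we get $C_b(\tau)\le1-h_q(\tau)+\beta_b$ for $0<\tau\le\theta$.

Lemma~\ref{lem:converse} now proves the upper bound in Theorem~\ref{th:pure}(a): take $b\to\infty$ for a long delay and $b=d$ for a constant one. An adversary of type $id$ may use deletions alone. Hence for a long delay
\begin{equation}\label{eq:hq}
R^d_{id}(\tau),\ \bar R^d_{id}(\tau),\ C(\tau)\ \le\ 1-h_q(\tau)\qquad(0<\tau\le\theta),
\end{equation}
and all three vanish for $\tau\ge\theta$.

For binary insertions we use~\cite[Lemma~2]{mpvw}. It converts a feedback code of length $n$ for $t$ errors into a feedback code of the same size and length $n+t$ for $t$ substitutions, and its proof uses only insertions. With Berlekamp's upper bound~\cite{ber}, as in~\cite[Section~2]{mpvw}, it shows that $R^1_{ins}(\tau)$ is at most the right-hand side of~\eqref{eq:source}. This gives the upper bound in Theorem~\ref{th:pure}(b).

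\subsection{Number of feedback bits}
We use the result of~\cite{ghl} in the form proved in Section~8.4 of that paper. There are constants $A,\delta_0>0$ such that, for large $k$, the set $\{0,1\}^k$ splits into at most $2^{(\log_2k)^A}$ classes, and any two strings in one class have a common subsequence of length at least $(1/2+\delta_0)k$. A bound of the following kind for substitutions is given in~\cite{ggz}.

\begin{proof}[Proof of Theorem~\ref{th:bits}(b)]
The moments of the $B$ feedback bits cut the transmission into $B+1$ segments, some possibly empty. A message determines fewer than $2^{B+1}$ strings: for each prefix of the feedback sequence, the segment that is sent next. Record the class of each such string of length at least $\sqrt n$. There are at most $2^{2^{B+1}(\log n)^A}\le2^{2n/\log n}$ records, so in a code of non-vanishing rate two messages have the same record.

In each segment, the adversary outputs a longest common subsequence of the two current strings. For insertions, it outputs a shortest common supersequence. The two transmissions then have the same feedback and the same output. Each suffers at most $(1/2-\delta_0)n+(B+1)\sqrt n\le\tau n$ errors.
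\end{proof}

\section{Lower bounds on $R^d_\star(\tau)$}\label{sec:lower}
The code has two phases. The encoder first sends a fixed codeword. At a moment that depends on the errors, it switches to a wave and keeps that wave until the end.

\subsection{Codewords for the first phase}
Let $s,v>0$ and $\beta\ge0$. An \textit{$(s,v,\beta)$-ensemble} consists of random words $X\in\Sigma^n$, one for each large $n$, that are always $n^{2/3}$-balanced and satisfy
\begin{equation}\label{eq:ensemble}
\Pr[\Delta(X_{[i]},\z)\le e]\le q^{-s(vi-e)+\beta n+o(n)}
\end{equation}
uniformly in $i\le n$, $e\ge0$ and $|\z|\le2n$. The next two lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:ensembles}
An $(s,v,\beta)$-ensemble exists in each of the following cases, where $0<\lambda<1$.
\begin{enumerate}
\item[(a)] Any $\star$, $b$, $P$ and $s>0$, with $0<v\le\Phi(P,s)/(sb)$ and $\beta=\beta_b$.
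\item[(b)] $\star=del$, with $s=-\log\lambda$, $sv=-\log\rho$ and $\beta=0$.
\item[(c)] $\star=ins$, with $s=\log(\rho/\lambda)$, $sv=-\log\rho$ and $\beta=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:list}
Suppose that an $(s,v,\beta)$-ensemble exists and $0<R<s\sigma-\beta$. Then there is a constant $L$ such that for large $n$ there are $n^{2/3}$-balanced words $\x(m)\in\Sigma^n$, $1\le m\le\lceil q^{Rn}\rceil$, for which
$$
\cL(\z):=\{m:\ vi-\Delta(\x(m)_{[i]},\z')\ge\sigma n\ \text{ for some }i\le n\text{ and some prefix }\z'\text{ of }\z\}
$$
has at most $L$ elements whenever $|\z|\le2n$.
\end{lemma}

We order $\cL(\z)$ by the length of the shortest prefix of $\z$ whose list contains the message, and break ties by the value of $m$. The position of a message in this order is its \textit{rank}. Extending $\z$ does not change any rank.

\subsection{Code with delayed feedback}
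Let an $(s,v,\beta)$-ensemble with $v<1$ be given, and let $0<R<s(v-\tau)-\beta$. Choose $\eta>0$ so small that $\sigma:=v-\tau-\eta$ satisfies $R<s\sigma-\beta$, and take the words of Lemma~\ref{lem:list}. Fix an integer $r\ge9/\eta$ and use rounds of length $N:=\lceil n/r\rceil$, so that $8N\le\eta n$ for large $n$. Put
$$
\Lambda:=L(2r+1),\qquad f_\ell:=\lfloor n^{1-\ell/(4\Lambda)}\rfloor\quad(1\le\ell\le\Lambda).
$$
Then $f_1=o(n)$, $f_{\ell+1}=o(f_\ell)$ and $n^{2/3}=o(f_\Lambda)$.

Let $e(i)$ be the number of errors in the first $i$ transmissions. The \textit{score} is $S(i):=vi-e(i)$. It starts at $0$, grows by at most $v<1$ per step, and ends at $S(n)\ge(\sigma+\eta)n$. So there is a first $J$ with $JN\le n$ and $S(JN)\ge\sigma n$.

\medskip
\textbf{Encoding procedure:} The encoder sends the symbols of $\x(m)$ in rounds $1,\ldots,J+1$. Let $\z$ be the string received in the first $J$ rounds. Since $S(JN)\ge\sigma n$, the message belongs to $\cL(\z)$. Its \textit{label} is
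$$
\ell:=L\lfloor|\z|/N\rfloor+(\text{rank of }m\text{ in }\cL(\z))\ \le\ \Lambda .
$$
From round $J+2$ on, if any symbols remain, the encoder sends a prefix of $\w(f_\ell)$.

\medskip
\textbf{Decoding procedure:} The decoder outputs a message that can produce its observation with at most $\tau n$ errors.

\medskip
After each round the encoder needs three things: the received length, the number of errors so far, and its rank in case it is listed. To convey the rank, choose for every pair of listed messages a binary digit in which they differ. Then send these positions and the corresponding digits of all listed messages, in order. This takes $O(\log n)$ bits. For $\star\in\{del,ins\}$, the number of errors is determined by the received length. In these two cases all of the feedback is therefore computed from the received string, as required in Theorem~\ref{th:bits}(a).

\subsection{Intuition behind the code}
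The adversary's remaining budget at time $i$ is $v(n-i)-\eta n+(S(i)-\sigma n)$. When the score reaches $\sigma n$, the message is in a list of bounded size, and the adversary can corrupt less than a fraction $v$ of what remains. Waves can carry a bounded label through that much noise.

The decoder does not know whether the switch has happened. So a wave must also be far from the codewords of all messages that have not yet switched. These codewords are balanced and behave like waves with very short runs. Giving longer runs to the messages that switch earlier, in the receiver's time, ensures that the same member of a pair has the longer runs until the end.

\subsection{Analysis of the code}\label{sec:analysis}
In a given transmission, if $c_i$ occurs in $\y_i$, we fix one occurrence and say that $c_i$ \textit{lands} on that position of $\y$. Otherwise $c_i$ is \textit{deleted}. Positions on which nothing lands are \textit{inserted}. The errors are exactly the deleted symbols and the inserted positions.

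To \textit{cut at position} $p\ge1$ of $\y$, let $a$ be the step whose output contains this position. The \textit{head} consists of $c_1,\ldots,c_{a-1}$, together with $c_a$ if it lands on a position at most $p$. The remaining symbols form the \textit{tail}. Symbols of the head can land only on positions up to $p$, and symbols of the tail only after $p$.

\begin{proposition}\label{prop:code}
For large $n$, the code corrects $\tau n$ errors in each of the following cases:
\begin{enumerate}
\item[(i)] $\star\in\{del,ins\}$ and $v\le\theta$;
\item[(ii)] $\star=id$ and $v\le\theta'$;
\item[(iii)] $\star=id$, $v\le\theta$, and the decoder knows the received length at the end of every round.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that messages $m\ne m'$ give the same observation, with received string $\y$. Primes refer to $m'$. The strings $\z$ and $\z'$ are prefixes of $\y$, so the two ranks are ranks in $\cL(\y)$ and are different. Hence the labels differ, say $\ell'<\ell$. This implies $|\z'|<|\z|+N$.

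Cut both transmissions at $p:=\min(|\z|,|\z'|)$. We have $p\ge1$ because a positive score means that some symbol has landed. Let $\bu$ be the tail of $m$, let $D$ be the number of its deleted symbols, and let $I$ be the number of inserted positions after $p$. The step $a$ of the cut satisfies $a\le JN$, so $S(a-1)+v<\sigma n+N$ by the minimality of $J$. Since $|\bu|\ge n-a$,
$$
D+I\le\tau n-e(a-1)=\tau n+S(a-1)+v-va<v|\bu|-\eta n+N .
$$
The same argument applies to $m'$, and so
\begin{equation}\label{eq:budget}
D+I<v|\bu|-7N,\qquad D'+I'<v|\bu'|-7N .
\end{equation}

Let $G$ be the number of positions after $p$ on which symbols of both transmissions land. The first $J'$ rounds of $m'$ land inside $\z'$, and $|\z'|<p+N$. One more round precedes the wave of $m'$. So on all but $2N$ of these $G$ positions, the symbol of $m'$ comes from its wave, which has at most $n/f_{\ell'}+1$ runs. The tail $\bu$ is $(n^{2/3}+f_\ell)$-balanced, and $n^{2/3}+f_\ell=o(f_{\ell'})$. By~\eqref{eq:lcs}, for large $n$,
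\begin{equation}\label{eq:G}
G\le|\bu|/q+3N .
\end{equation}
Each symbol of one tail is deleted, or lands on a position inserted in the other transmission, or is counted by $G$. Therefore
\begin{equation}\label{eq:count}
|\bu|\le D+I'+G,\qquad|\bu'|\le D'+I+G .
\end{equation}
In each case we now contradict~\eqref{eq:budget}.

\textbf{Case (i).} For deletions, $I'=0$ and so $D\ge\theta|\bu|-3N$. For insertions, $D=D'=0$ and so $I'\ge\theta|\bu|-3N$. If $|\bu|\ge|\bu'|$, this contradicts the bound for $m'$. Otherwise $|\bu|+I=|\bu'|+I'$ gives $I\ge I'$, which contradicts the bound for $m$.

\textbf{Case (ii).} From~\eqref{eq:G} and $G\le|\bu'|$ we get $G\le(|\bu|+|\bu'|)/(q+1)+3N$. Adding the inequalities~\eqref{eq:count} yields $D+I+D'+I'\ge\theta'(|\bu|+|\bu'|)-6N$.

\textbf{Case (iii).} The two transmissions have the same received length after every round, so the steps $a$ and $a'$ lie in the same round. Thus $|\bu|\le|\bu'|+N$ and $2G\le(|\bu|+|\bu'|)/q+7N$. Adding the inequalities~\eqref{eq:count} yields $D+I+D'+I'\ge\theta(|\bu|+|\bu'|)-7N$.
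\end{proof}

\subsection{Resulting rates}
\begin{proof}[Proof of Theorem~\ref{th:pure}]
Only the lower bounds remain. For deletions and $\tau<\theta$, use Lemma~\ref{lem:ensembles}(b) with $\lambda=\tau/((q-1)(1-\tau))$. By AM-GM, $\rho\ge\lambda^\theta$, which means $v\le\theta$. Proposition~\ref{prop:code}(i) gives every rate below $s(v-\tau)=\tau\log\lambda-\log\rho$. By~\eqref{eq:amgm} this equals $1-h_q(\tau)$.

For binary insertions, use Lemma~\ref{lem:ensembles}(c). The condition $v\le1/2$ is equivalent to $\lambda\le\rho^3$. Since $8(\rho^3-\lambda)=(\lambda-1)(\lambda^2+4\lambda-1)$, it holds for $\lambda\le\sqrt5-2$. We obtain every rate below
$$
s(v-\tau)=\tau\log\lambda-(1+\tau)\log\frac{1+\lambda}{2}.
$$
For $\tau<1/2$, the choice $\lambda=\min(\tau,\sqrt5-2)$ turns this into~\eqref{eq:source}.
\end{proof}

\begin{remark}
This lower bound does not use Zigangirov's theorem. Combined with~\cite[Lemma~2]{mpvw}, it gives a short non-constructive proof that the Berlekamp--Zigangirov rate is achievable for substitutions.
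\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:mixed}(b) and (c)]
Let $\star=id$. We first note that for all $b$ and $0<\tau\le1$,
\begin{equation}\label{eq:approx}
|C(\tau)-C_b(\tau)|\le\beta_b .
\end{equation}
One direction is Lemma~\ref{lem:converse}. For the other, apply Lemmas~\ref{lem:ensembles}(a) and~\ref{lem:list} with $v=\Phi(P,s)/(sb)$ and $\sigma=v-\tau$. Every message whose word is within distance $\tau n$ of $\z$ lies in $\cL(\z)$. Hence $C(\tau)\ge\Phi(P,s)/b-s\tau-\beta_b$, and we take the supremum over $P$ and $s$. It follows from~\eqref{eq:approx} that $C$ is convex. The upper bounds in (b) and (c) follow from~\eqref{eq:approx} and Lemma~\ref{lem:converse}.

For the lower bounds we may assume that $C(\tau)>0$. In (b), put $v^*=\tau^*=\theta$ and recall that $C(\theta)=0$. In (c), put $v^*=\theta'$ and choose $\tau^*\in(\tau,\tau_q)$. In both cases $\tau<\tau^*$ and
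\begin{equation}\label{eq:chord}
C(\tau)-C(\tau^*)\ge C(\tau)\,\frac{\tau^*-\tau}{v^*-\tau}.
\end{equation}
By~\eqref{eq:dual} and~\eqref{eq:approx}, for every $b$ there are $P$ and $s$ such that $\Phi=\Phi(P,s)$ satisfies
$$
\Phi/b-s\tau\ge C(\tau)-2\beta_b,\qquad \Phi/b-s\tau^*\le C(\tau^*)+\beta_b .
$$
Subtracting and using~\eqref{eq:chord} gives $s(v^*-\tau)\ge C(\tau)-O(\beta_b)$. So $v:=\min(\Phi/(sb),v^*)$ satisfies $s(v-\tau)-\beta_b\ge C(\tau)-O(\beta_b)$. Apply Lemma~\ref{lem:ensembles}(a) and Proposition~\ref{prop:code}(iii) or (ii), and let $b\to\infty$.

It remains to estimate $\tau_q$. Put $\psi(x):=C(x)/(\theta'-x)$. By the convexity of $C$, if $\psi(\tau^*)\le\psi(\tau)$ for some $\tau<\tau^*<\theta'$, then $\psi$ is non-increasing on $(0,\tau]$ and so $\tau_q\ge\tau$. We bound $C(\tau^*)$ by~\eqref{eq:hq} and $C(\tau)$ by random coding.

Let $t=\lfloor\tau n\rfloor$. A word of length $n$ within distance $t$ of $\y$ is obtained by removing $I$ symbols from $\y$ and then adding $D$ symbols, where $I+D\le t$. The first step has at most $\binom{n+t}{I}$ outcomes and the second has $\sum_{j\le D}\binom nj(q-1)^j$. In total there are at most $n^{O(1)}\binom{2n+t}{t}(q-1)^t$ such words. A uniformly random code therefore gives
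$$
C(\tau)\ge1-\tau\log(q-1)-(2+\tau)\,h_2\Big(\frac{\tau}{2+\tau}\Big)\log2 .
$$
The three claims follow.
\begin{itemize}
\item We have $\liminf_{\tau\to0}\psi(\tau)\ge1/\theta'$. For a small fixed $\tau^*$ we have $h_q(\tau^*)>\tau^*/\theta'$, and so $\psi(\tau^*)<1/\theta'$. Hence $\tau_q>0$.
\item For $q=2$, the two bounds give $\psi(0.07)>2.12$ and $\psi(0.2)<2.09$.
\item For fixed $\tau<1$ and $q\to\infty$, they give $\psi(\tau)\ge1-o(1)$ and $\psi(1-3/q)\le3\log_q3=o(1)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proofs of lemmas}\label{sec:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:ensembles}]
In each case we define a random word and condition on an event of probability $1-o(1)$ that includes being $n^{2/3}$-balanced. The conditioning is absorbed by the $o(n)$ in~\eqref{eq:ensemble}.

(a) Let $U_1,U_2,\ldots$ be independent with law $P$. The $j$th block of $X$ is $U_j+j$, meaning that $j$ is added to every letter modulo $q$, and $X$ is truncated to length $n$. In any $q$ consecutive blocks, each letter occurs $b$ times in expectation. Let $g$ be as in~\eqref{eq:kkt} and $\Phi=\Phi(P,s)$. By Hoeffding's inequality, with probability $1-o(1)$ the word $X$ is $n^{2/3}$-balanced and
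$$
\sum_{j\le k}\log g(U_j)\le-k\Phi+n^{2/3}\qquad\text{for all }k\le n/b .
$$
Suppose that this event holds and $\Delta(X_{[i]},\z)\le e$. Let $k=\lfloor i/b\rfloor$. By~\eqref{eq:split}, some prefix of $\z$ splits as $(\z_1||\ldots||\z_k)$ with $\sum_j\Delta(U_j,\z_j-j)\le e$. Then
$$
\prod_{j\le k}\frac{q^{-s\Delta(U_j,\z_j-j)}}{g(U_j)}\ge q^{k\Phi-se-n^{2/3}}\ge q^{s(vi-e)-o(n)} .
$$
For a fixed splitting, the product has expectation at most $1$ by~\eqref{eq:kkt}. There are at most $\binom{2n+k}{k}\le(\mathrm e(2b+1))^{n/b}\le q^{\beta_bn}$ splittings. Markov's inequality and the union bound give~\eqref{eq:ensemble}.

(b) Let $X$ be uniform. We may assume $0\le i-|\z|\le e$. Greedy embedding shows that $\z$ is a subsequence of $X_{[i]}$ with probability $\Pr[\mathrm{Bin}(i,\theta)\le i-|\z|]\le\rho^i\lambda^{-e}$.

(c) Let $X=V_{[n]}$. It is $n^{2/3}$-balanced with probability $1-o(1)$, by Hoeffding's inequality for finite ergodic Markov chains. We may assume $0\le|\z|-i\le e$. By Lemma~\ref{lem:markov}, Markov's inequality and $\rho>\lambda$,
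$$
\Pr[k(\z)\ge i]\le\rho^{|\z|}\lambda^{i-|\z|}\le\rho^i(\rho/\lambda)^e .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Draw the words independently from the ensemble. There are $O(n^2)$ choices of $i$ and $\z'$, so $\Pr[m\in\cL(\z)]\le q^{-(s\sigma-\beta)n+o(n)}$. The probability that one of the at most $q^{2n+1}$ strings $\z$ lists $L+1$ messages is thus at most $q^{2n-(L+1)(s\sigma-\beta-R)n+o(n)}$. This tends to $0$ for a large constant $L$.
\end{proof}

\section{Codes for every $\tau<1-1/q$}\label{sec:threshold}
Throughout this section $\star=id$. Without a clock, the code of Section~\ref{sec:lower} stops at $\theta'$. The loss occurs when the message with shorter runs has more symbols left to send, since the bound~\eqref{eq:G} grows with the length of its tail. We remove the loss by reassigning the run lengths from time to time, so that a message that lags behind always has the longer runs.

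Messages that are not yet listed must follow this rule too. So we need list-decodable codes with runs of prescribed lengths, whose list size does not depend on those lengths. Given an integer $W$, we say that the wave $\w(W^{2\nu+1})$ has \textit{scale} $\nu$.

\begin{lemma}\label{lem:slow}
For every $0<\epsilon<\theta$ there are integers $F,L_0,W_0$ with the following property. Let $W\ge W_0$, let $\mathcal F$ be a set of $F$ non-negative integers, let $b$ be a multiple of $qW^{2\nu+1}$ for all $\nu\in\mathcal F$, and let $N=kb$ with $k\ge1$. Then there is a code of $2^k$ words such that
\begin{enumerate}
\item[(a)] every word consists of $k$ blocks, each a prefix of length $b$ of a wave with scale in $\mathcal F$;
\item[(b)] every string is within distance $(\theta-\epsilon)N$ of at most $L_0$ words.
\end{enumerate}
\end{lemma}
The proof is given in Section~\ref{sec:slowproof}.

\subsection{Code with changing scales}
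Let $\tau=\theta-4\epsilon$ and take $F,L_0,W_0$ from Lemma~\ref{lem:slow}. Choose integers
$$
r>\frac{13+22/\epsilon}{\epsilon},\qquad\Lambda:=(r+1)\lceil5r/\epsilon\rceil^2L_0,\qquad W\ge\max(W_0,4r).
$$
A \textit{type} is a pair $(\kappa,\ell)\in\{0,\ldots,r\}\times\{0,\ldots,\Lambda\}$. Assign to the types disjoint sets of $F$ consecutive scales, so that a lexicographically larger type has smaller scales. Let $b$ be the length of the longest period that occurs. All these numbers are constants.

Let $N=kb$, $n=rN$ and $M=2^k$, with $k\to\infty$. The rate is $\log2/(rb)>0$. Other blocklengths are handled by appending $O(1)$ symbols, which the decoder treats as insertions. Lemma~\ref{lem:slow} gives, for each type, words $\cC_{\kappa,\ell}(m)\in\Sigma^N$, $1\le m\le M$.

For $|\z|\le2n$, we now let $\cL(\z)$ be the set of messages $m$ such that some word $\cC_{\kappa,0}(m)$ is within distance $(\theta-2\epsilon)N$ of some factor of $\z$. Rounding both ends of the factor down to multiples of $\lfloor\epsilon N/2\rfloor$ changes the distance by at most $\epsilon N$. For large $N$ there are at most $5r/\epsilon$ such multiples, so $|\cL(\z)|\le\Lambda$. Ranks are defined as before. We divide the received string into \textit{epochs} of length $H:=\lceil\epsilon n\rceil$.

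\medskip
\textbf{Encoding procedure:} There are $r$ rounds of length $N$. In round $j$, let $p$ be the number of complete epochs in the output of rounds $1,\ldots,j-2$. Let $\kappa_p$ be the round in which position $pH$ was received, with $\kappa_0=0$. Let $\ell_p$ be the rank of $m$ in $\cL(\y_{[pH]})$, or $0$ if $m$ is not in this list. The encoder sends $\cC_{\kappa_p,\ell_p}(m)$.

\medskip
\textbf{Decoding procedure:} The decoder outputs a message that can produce $\y$ with at most $\tau n$ errors.

\subsection{Analysis of the code}
\begin{proof}[Proof of Theorem~\ref{th:mixed}(a)]
The rate vanishes for $\tau\ge\theta$ by~\eqref{eq:hq}. We show that the above code corrects $\tau n$ errors for large $n$.

Suppose that $m\ne m'$ both produce $\y$, and let $K:=\lfloor|\y|/H\rfloor\le2/\epsilon$. Cut the transmission of $m$ at the positions $H,2H,\ldots,KH$, as in Section~\ref{sec:analysis}. This splits the sent word into pieces $\bu_0,\ldots,\bu_K$, one for each epoch, where the last epoch is incomplete. Put $i_p:=|\bu_0|+\cdots+|\bu_{p-1}|$, so that $i_0=0$ and $i_{K+1}=n$. Let $e_p$ count the deleted symbols of $\bu_p$ and the inserted positions of its epoch. Primes again refer to $m'$. By the encoding rule, for $1\le p\le K$:
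\begin{itemize}
\item $(\kappa_p-1)N\le i_p\le\kappa_pN$;
\item all symbols of $\bu_p$ except at most the first $2N$ are sent with type $(\kappa_p,\ell_p)$.
\end{itemize}
Let $p_0$ be the least $p\le K$ such that $\cL(\y_{[pH]})$ contains $m$ or $m'$, and let $p_0=K+1$ if there is none. The empty string lists no message, so $p_0\ge1$.

\textbf{Epochs $p<p_0$.} Every complete round inside $(\bu_0||\ldots||\bu_{p_0-2})$ is a word $\cC_{\kappa,0}(m)$. It is at distance more than $(\theta-2\epsilon)N$ from every factor of $\y_{[(p_0-1)H]}$, because $m$ is not listed by that string. Also $e_{p_0-1}\ge|\bu_{p_0-1}|-H$. By~\eqref{eq:split},
\begin{equation}\label{eq:early}
\sum_{p<p_0}e_p\ge(\theta-2\epsilon)\,i_{p_0}-N-H,
\end{equation}
and the same holds for $m'$.

\textbf{Epochs $p\ge p_0$.} Now $\ell_p\ne\ell'_p$, so the types differ. Put $\zeta_p:=i_p-i'_p$, and suppose that $m$ has the larger type in epoch $p$. Then $\kappa_p\ge\kappa'_p$. Hence $\zeta_p\ge-N$, and so $\zeta_p\ge|\zeta_p|-2N$.

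Let $f$ be the largest run length of the type of $m$. After removing at most $2N$ initial symbols from each piece, $\bu_p$ is $2f$-balanced and $\bu'_p$ has at most $n/(W^2f)+2$ runs. By~\eqref{eq:lcs}, for large $N$,
$$
\LCS(\bu_p,\bu'_p)\le\frac{|\bu_p|}{q}+4N+\frac{2n}{W^2}+4f\le\frac{|\bu_p|}{q}+5N .
$$
The triangle inequality gives $e_p+e'_p\ge\Delta(\bu_p,\bu'_p)$. Since $|\bu_p|-|\bu'_p|=\zeta_{p+1}-\zeta_p$, we get
\begin{align}
e_p+e'_p&\ge\theta(|\bu_p|+|\bu'_p|)-\frac{\zeta_{p+1}-\zeta_p}{q}-10N\nonumber\\
&\ge\theta(|\bu_p|+|\bu'_p|)-\frac{|\zeta_{p+1}|-|\zeta_p|}{q}-11N.\label{eq:late}
\end{align}
The last expression is symmetric in $m$ and $m'$, so~\eqref{eq:late} holds whichever message has the larger type.

Sum~\eqref{eq:late} over $p_0\le p\le K$. The middle terms telescope, and their total is non-negative because $\zeta_{K+1}=0$. Adding~\eqref{eq:early} for both messages gives
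$$
2\tau n\ge2(\theta-2\epsilon)n-2N-2H-11N(K+1)\ge(2\theta-7\epsilon)n-2 .
$$
For large $n$ this contradicts $\tau=\theta-4\epsilon$.
\end{proof}

Both of our constructions have boundedly many rounds, so Theorem~\ref{th:bits}(a) is also proved.

\subsection{Proof of Lemma~\ref{lem:slow}}\label{sec:slowproof}
\begin{proof}
Put $\alpha:=\epsilon^4/(2048q)$, $L_0:=\lceil3/\alpha\rceil$ and $\gamma:=1/(4L_0^2)$. Choose $F$ with $F^\gamma\ge8$, and $W_0\ge\max(64/\epsilon^2,8qF/\epsilon)$.

\textbf{The code.} A word in $\mathcal F^k$ has a common subsequence longer than $\gamma k$ with at most $4^kF^{(1-\gamma)k}$ words. A greedy choice therefore gives $2^k$ \textit{outer words} with pairwise $\LCS$ at most $\gamma k$. Replace each letter $\nu$ by the prefix of length $b$ of the wave of scale $\nu$. This gives (a).

\textbf{Weights.} To prove (b), fix a string $\z$. We may assume $|\z|\le2N$. For $j\ge0$, divide $\z$ into consecutive cells of length $W^j$, the last possibly shorter. Let $\mu_j(p)\in\mathbb R^q$ be the vector of letter frequencies in the cell that contains position $p$. Give the pair $(p,\nu)$ the weight
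$$
\omega(p,\nu):=\|\mu_{2\nu}(p)-\mu_{2\nu+2}(p)\|_2^2\le2 .
$$
The partitions are nested, so $\sum_p\omega(p,\nu)=\sum_p\|\mu_{2\nu}(p)\|_2^2-\sum_p\|\mu_{2\nu+2}(p)\|_2^2$. Hence the total weight is at most $|\z|\le2N$. We show that each codeword close to $\z$ claims a set of pairs of weight at least $\alpha N$, and that these sets are nearly disjoint.

\textbf{One codeword.} Let $\x$ be a codeword with $\Delta(\x,\z)\le(\theta-\epsilon)N$. By~\eqref{eq:split}, we can divide $\z$ into intervals, one for each run of $\x$, so that the distances add up to $\Delta(\x,\z)$. Consider a period of $\x$ with scale $\nu$ and run length $f=W^{2\nu+1}$. Let $T_0,\ldots,T_{q-1}$ be its intervals and $T$ their union. Let $k_a$ be the minimum of $f$ and the number of letters $a$ in $T_a$. The period contributes
$$
qf-\sum_{a\in\Sigma}(2k_a-|T_a|)
$$
to the distance. Call it \textit{cheap} if this is at most $(\theta-\epsilon/2)qf$. The cheap periods have total length at least $\epsilon N/2$, and each has $|T|\le2qf$.

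Call a cheap period \textit{good} if $T$ lies in a single cell of length $Wf$. For each scale, at most $2N/(Wf)$ periods cross a boundary between such cells, and their total length is at most $2qN/W$. So the good periods have total length at least $\epsilon N/2-2qFN/W\ge\epsilon N/4$.

For a good period, the terms $2k_a-|T_a|$ sum to at least $f+\epsilon qf/2$, and each is at most $f$. Hence two of them, for letters $a\ne a'$, are at least $\epsilon f/2$. Both $T_a$ and $T_{a'}$ then have length between $\epsilon f/2$ and $2f$. The frequency of $a$ is at least $1/2+\epsilon/8$ in $T_a$ and at most $1/2-\epsilon/8$ in $T_{a'}$.

The vector $\mu_{2\nu+2}$ is constant on $T$. So for some $T^*\in\{T_a,T_{a'}\}$, the frequency of $a$ in $T^*$ differs from the $a$th coordinate of this vector by at least $\epsilon/8$. At most two cells of length $f/W$ meet $T^*$ partially. So the mean over $T^*$ of the $a$th coordinate of $\mu_{2\nu}$ is within $4/(\epsilon W)\le\epsilon/16$ of that frequency. By the Cauchy--Schwarz inequality,
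$$
\sum_{p\in T}\omega(p,\nu)\ge|T^*|\,(\epsilon/16)^2\ge\epsilon^3f/512 .
$$
Let $\Omega(\x)$ be the set of pairs $(p,\nu)$ such that $p$ lies in the interval $T$ of a good period of scale $\nu$. Summing over the good periods shows that $\Omega(\x)$ has weight at least $\alpha N$.

\textbf{Two codewords.} Let $\x\ne\x'$ both be within distance $(\theta-\epsilon)N$ of $\z$. For each $(p,\nu)\in\Omega(\x)\cap\Omega(\x')$, join the block of $\x$ and the block of $\x'$ whose intervals contain $p$. These edges join blocks of equal scale and do not cross. A matching thus gives a common subsequence of the outer words, so it has at most $\gamma k$ edges. By K\H{o}nig's theorem, at most $\gamma k$ blocks cover all edges. Each block accounts for at most $2b$ pairs, each of weight at most $2$. So $\Omega(\x)\cap\Omega(\x')$ has weight at most $4\gamma N$.

If $L_0$ codewords were within distance $(\theta-\epsilon)N$ of $\z$, the union of their sets would have weight at least $L_0\alpha N-\binom{L_0}{2}4\gamma N>2N$. This is impossible.
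\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a long feedback delay, we have determined the maximal asymptotic rate for deletions over every alphabet and for binary insertions. For mixed errors, the threshold is $1-1/q$, and the rate is the list-decoding capacity if the decoder is clocked or $\tau<\tau_q$. Boundedly many feedback rounds suffice in all these cases.

We have not determined $R^d_{id}(\tau)$ without a clock for $\tau_q\le\tau<1-1/q$. For a long delay, we have shown only that it is positive there and at most $C(\tau)$. We also do not know the exact rate for deletions at a constant delay $d\ge2$, or whether $O(\log n)$ bits computed from the received string suffice against mixed errors. Finally, our encoders and decoders rely on exhaustive search, and efficient versions would be of interest.

\begin{thebibliography}{99}
\bibitem{lev} \textit{Levenshtein V.I.} Binary codes capable of correcting deletions, insertions, and reversals // Dokl. Akad. Nauk SSSR. 1965. V. 163. \textnumero~4. P. 845--848.

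\bibitem{ghl} \textit{Guruswami V., He X., Li R.} The zero-rate threshold for adversarial bit-deletions is less than $1/2$ // Proc. FOCS 2021. Full version: arXiv:2106.05250.

\bibitem{bgh} \textit{Bukh B., Guruswami V., H{\aa}stad J.} An improved bound on the fraction of correctable deletions // IEEE Trans. Inform. Theory. 2017. V. 63. \textnumero~1. P. 93--103.

\bibitem{threshold} The zero-rate threshold for adversarial binary deletions // Preprint arXiv:2612.22047. 2026.

\bibitem{ghs} \textit{Guruswami V., Haeupler B., Shahrasbi A.} Optimally resilient codes for list-decoding from insertions and deletions // Proc. STOC 2020. arXiv:1909.10683.

\bibitem{cdr} \textit{Con R., Doron D., Ribeiro J.} The insertion list-decoding capacity and an improved bound on the deletion list-decoding capacity // Preprint arXiv:2607.03989. 2026.

\bibitem{ber} \textit{Berlekamp E.R.} Block coding with noiseless feedback. PhD Thesis, Massachusetts Institute of Technology, 1964.

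\bibitem{zig} \textit{Zigangirov K.Sh.} On the number of correctable errors for transmission over a binary symmetrical channel with feedback // Problems Inform. Transmission. 1976. V. 12. \textnumero~2. P. 85--97.

\bibitem{mpvw} \textit{Maringer G., Polyanskii N., Vorobyev I., Welter L.} Feedback insertion-deletion codes // arXiv:2010.15928. 2020.

\bibitem{hkv} \textit{Haeupler B., Kamath P., Velingker A.} Communication with partial noiseless feedback // Proc. APPROX/RANDOM 2015.

\bibitem{rjlp} \textit{Ruzomberka E., Jang Y., Love D.J., Poor H.V.} Adversarial channels with $O(1)$-bit partial feedback // Preprint arXiv:2305.14541. 2023.

\bibitem{ggz} \textit{Gupta M., Guruswami V., Zhang R.Y.} Binary error-correcting codes with minimal noiseless feedback // Proc. STOC 2023. arXiv:2212.05673.

\bibitem{ahl} \textit{Ahlswede R.} Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback // Z. Wahrsch. Verw. Gebiete. 1973. V. 25. P. 239--252.

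\bibitem{bm} \textit{Bukh B., Ma J.} Longest common subsequences in sets of words // SIAM J. Discrete Math. 2014. V. 28. \textnumero~4. P. 2042--2049.

\bibitem{gal} \textit{Gallager R.G.} Information Theory and Reliable Communication. New York: Wiley, 1968.
\end{thebibliography}

\end{document}
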